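# The Price of Labels in Multiclass Sample Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class with finitely many labels has a bounded sample compression scheme whenever its Natarajan dimension is finite. Pabbaraju (2024) asked how the size of the scheme depends on the number of labels $c$. He recently proved a lower bound of $\Omega(\sqrt{\log c})$ for Natarajan dimension one, whereas the known route to upper bounds cannot give less than $\log c$.

We show that the lower bound is the truth. Every class of Natarajan dimension one with $c$ labels, on any domain, has a compression scheme of size $O(\sqrt{\log c})$.

The statement concerns total classes, but both halves of its proof rely on the partial concept classes of Alon, Hanneke, Holzman and Moran (2021). The first half shows that $N$ partial concepts of Natarajan dimension $d$ can be compressed to size $O(\sqrt{d\log N})$, which is optimal. The second shows that a class of dimension one can be ordered so that the number of label changes at each point is bounded in terms of $c$ alone.

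For general $d$ we obtain size $O(d\sqrt{\log(dc)}+d\log\log n)$ on a domain of $n$ points, together with a lower bound of $\Omega(d\sqrt{\log c})$. We do not know whether the term $d\log\log n$ can be removed for $d\ge2$.

## 1 Introduction

A sample compression scheme keeps a few examples from a realizable sample, adds a few bits, and recovers all the labels from this message (Littlestone and Warmuth, 1986). With two labels, every learnable class has a scheme whose size does not depend on the sample (Moran and Yehudayoff, 2016). With infinitely many labels this fails (Pabbaraju, 2024). The size must therefore grow with the number of labels, and we ask at what rate.

The usual upper bounds pass through binary classes. They replace a concept by the indicator of the examples it labels correctly, and so they depend on the *graph dimension*. This replacement loses information: a class of Natarajan dimension one can have graph dimension $\Omega(\log c)$.

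The lower bounds come from partial concepts, which may take an undefined value $\star$. Alon, Hanneke, Holzman and Moran (2021), henceforth AHHM, used the Alon–Saks–Seymour problem to construct partial classes of VC dimension one with no bounded compression scheme. Filling the stars with new labels turns these into multiclass lower bounds (Pabbaraju, 2024, 2026).

**From Labels Back to Stars.** We run this passage in the opposite direction. Merging two labels can raise the dimension, but replacing a label by $\star$ cannot. AHHM observed that the resulting partial class can still be learned at the cost of its own dimension, even when all of its completions are complicated. We therefore erase labels whenever they get in the way. Erasing all labels but two gives cheap weak learners. Erasing a few entries at a time gives an induction that recovers the structure of the class.

## 2 Results

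As in AHHM, a message consists of a sequence of examples from the sample, with repetitions allowed, and a string of bits. Its *size* is the number of examples plus the number of bits. If the examples must instead be sent as an unordered set, a message of size $k$ needs $O(k\log k)$ further bits.

Throughout, $c\ge2$, $\log$ is in base two, and all hidden constants are absolute. Formal definitions appear in Appendix A.

### 2.1 The Dependence on the Number of Labels

For Natarajan dimension $d$, Pabbaraju (2024, Section 4.2) recorded the bounds $\Omega(d)$ and $c^{O(d)}$ and raised the following problem.

> *How does the optimal compression size grow with the number of labels?*

Pabbaraju (2026, Theorem 5) gave a partial answer, namely classes of Natarajan dimension one that require size $\Omega(\sqrt{\log c})$. Our main result matches it.

**Theorem 1 (Optimal Compression in Dimension One).** *Every class $\mathbb H\subseteq[c]^{\mathcal X}$ of Natarajan dimension at most one has a sample compression scheme of size $O(\sqrt{\log c})$.*

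The domain and the class may be infinite. The proof, in Appendix C, combines the results of the next two subsections.

### 2.2 Examples Can Carry Side Information

A class of $N$ concepts has a scheme of size $\log N$ (Floyd and Warmuth, 1995). In bounded dimension, the square root of this suffices.

**Theorem 2 (Compression of Finite Classes).** *Every partial class of $N$ concepts and Natarajan dimension $d\ge1$, over any label set, has a sample compression scheme of size $O(\sqrt{d\log N})$.*

Here is the idea for two labels. A weak hypothesis costs $O(d)$ examples. Fix an integer $s$ and ask whether some $s$ weak hypotheses make all $2^s$ possible patterns of errors on the sample.

- If not, the argument of Moran and Yehudayoff gives a correct majority vote of $O(s)$ weak hypotheses.
- If so, we send these $s$ hypotheses. Each further example can then spell any desired $s$ bits through its error pattern, so about $(\log N)/s$ examples name a consistent concept.

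The cost is $O(ds+(\log N)/s)$ in either case. With many labels, weak learning is more expensive, and the proof in Appendix B raises the number of bits per example in stages.

### 2.3 The Structure of Classes of Dimension One

View a finite partial class as a table whose rows are concepts and whose columns are points. Given a cyclic order of the rows, let $\operatorname{alt}(z)$ be the number of label changes around column $z$ after its stars are deleted.

**Theorem 3 (Orders with Few Alternations).** *Consider a finite table with entries in $[c]\cup\{\star\}$ and Natarajan dimension at most one. Suppose column $z$ has $\ell_z$ distinct labels and $s_z$ stars. Then some cyclic order of the rows satisfies*
$$\operatorname{alt}(z)\le(s_z+c)^2(12c)^{\ell_z}\qquad\text{for every column }z.$$

For a total class the bound is $c^2(12c)^c$, whatever the size of the table. We use only this case, but the induction that proves it creates stars. The exponential dependence on $c$ is harmless, because one more example removes it.

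**Corollary 4 (Two Examples Leave Polynomially Many Candidates).** *Let $\mathcal X$ be finite and let $\mathbb H\subseteq[c]^{\mathcal X}$ have Natarajan dimension at most one. There are subclasses $\mathbb H_{x,x'}\subseteq\mathbb H$ of size $O(c^4\log^2c)$ such that every nonempty realizable sample is realized by $\mathbb H_{x,x'}$ for some of its points $x,x'$.*

### 2.4 Higher Dimensions

For larger $d$ our bound retains a doubly logarithmic dependence on the size of the class.

**Theorem 5 (Upper Bound in Every Dimension).** *Let $\mathbb H\subseteq[c]^{\mathcal X}$ have Natarajan dimension $d\ge1$, and suppose $\min\{|\mathcal X|,|\mathbb H|\}\le n$, where $n\ge4$. Then $\mathbb H$ has a sample compression scheme of size*
$$O\bigl(d\sqrt{\log(dc)}+d\log\log n\bigr).$$

**Theorem 6 (Lower Bound in Every Dimension).** *For every $d\ge1$ and infinitely many $c$, there is a class with $c$ labels, Natarajan dimension at most $d$, at most $c^d$ concepts and $2^{O(\sqrt{\log c})}$ points, all of whose compression schemes have size $\Omega(d\sqrt{\log c})$.*

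Theorem 6 is a product version of Pabbaraju's lower bound. It shows that Theorems 1 and 2 are optimal. It also shows that Theorem 5 cannot be improved in the range $c\ge d$, $\log\log n=O(\sqrt{\log c})$. Both proofs are in Appendix D.

## 3 An Example and Two Open Questions

For each $A\subseteq[k]$, let $h_A(x)=0$ when $x\in A$, and otherwise let $h_A(x)$ be a label private to $A$. This class has at most $2^k+1$ labels, Natarajan dimension one, and graph dimension $k$. Hence a bound that is at least linear in the graph dimension cannot give Theorem 1.

By Theorem 2, a scheme of size $O_d(\sqrt{\log c})$ exists whenever $O_d(\sqrt{\log c})$ examples narrow the class to $c^{O_d(1)}$ candidates. On arbitrary domains we can do this only for $d=1$.

**Open Question 1.** Can the dependence on $n$ in Theorem 5 be removed for $d\ge2$?

**Open Question 2.** For total classes, does Theorem 3 hold with a bound polynomial in $c$?

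## 4 Connections to Earlier Work

**Reductions to Binary Compression.** The bound $c^{O(d)}$ follows from Moran and Yehudayoff (2016) and the estimate $O(d\log c)$ on the graph dimension (Ben-David et al., 1995). Cai et al. (2026) recently obtained near-quadratic schemes for binary classes. Combined with the reductions of Attias, Hanneke and Ramaswami (2024), these give a bound polylogarithmic in $c$. All of these bounds go through the graph dimension.

**Finite Classes.** Moran, Shpilka, Wigderson and Yehudayoff (2015) compressed total binary classes to size $O(d2^d\log\log N)$. The two-case recursion in Theorem 5 follows theirs, with an entropy argument in place of their dual packing bound. By Theorem 6, no bound of the form $O_d(\log\log N)$ holds with many labels.

**Sources of the Tools.** Learning a short list before learning a label is due to Brukhim et al. (2022). Our list learner peels a class as in recursive teaching (Doliwa et al., 2014). Daskalakis and Golowich (2024) also treat pairs of labels as a partial binary class.

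For total binary classes, Theorem 3 follows from the tree structure of compatible splits (Buneman, 1971). Contracting one side of a split to a single row is familiar from perfect phylogeny (Agarwala and Fernández-Baca, 1994). The second step of Corollary 4 is the reweighting argument of Welzl (1988).

## Appendix A: Definitions and Standard Tools

A *partial class* is a set $\mathbb H\subseteq(\mathcal Y\cup\{\star\})^{\mathcal X}$. It is *total* if $\star$ never occurs. The symbol $\star$ is not a label. A *sample* is a finite sequence of examples $(x,y)\in\mathcal X\times\mathcal Y$. It is *realizable* if some $h\in\mathbb H$ has $h(x)=y$ for all of its examples.

Points $x_1,\dots,x_k$ are *shattered* if there are two-element sets $A_1,\dots,A_k\subseteq\mathcal Y$ such that every pattern in $A_1\times\dots\times A_k$ is realized on them. The *Natarajan dimension* is the largest size of a shattered set. With two labels it is the VC dimension.

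A *compression scheme of size $k$* is a map $\rho$ from messages to functions $\mathcal X\to\mathcal Y$ with the following property. Every realizable sample $S$ has a message of size at most $k$, using only examples from $S$, whose image under $\rho$ is correct on $S$. We describe schemes as protocols in which a compressor writes to a reconstructor. Both know $\mathbb H$.

We use three known facts.

**(F1) Counting** (Haussler and Long, 1995). A total class on $m\ge1$ points, with Natarajan dimension at most $d$ and at most $q$ labels at each point, has at most $\sum_{i\le d}\binom mi\binom q2^i$ members. This is at most $(mq^2)^d$. When $m\ge d\ge1$ it is also at most $(em/d)^dq^{2d}$.

**(F2) Learning partial classes** (Haussler, Littlestone and Warmuth, 1994; AHHM). For a partial binary class of VC dimension at most $d$ and any $k$, there is a map from sequences of $k$ examples to total functions with the following property. For every distribution on a realizable sample, some sequence from its support is mapped to a function of error at most $d/(k+1)$.

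**(F3) Approximation** (Talagrand, 1994). There is an integer $C_0$ with the following property. Let $\mathcal W$ be a set system on a finite set, of VC dimension at most $s\ge1$, and let $Q$ be a distribution on that set. Then in some sequence of $C_0s$ elements, the frequency of every $W\in\mathcal W$ is within $1/8$ of $Q(W)$.

The next lemma is a multiclass form of Assouad's duality argument.

**Lemma 7 (Number of Columns).** *A total class of $N$ concepts with $c$ labels and Natarajan dimension at most $d$ has at most $(Nc^2)^{c^22^d}$ distinct columns.*

*Proof.* Regard the columns as functions on the concepts, and suppose they shatter $\binom c22^{d+1}$ concepts. Then $2^{d+1}$ of these concepts share the same pair of witness labels $\{a,b\}$. Index them by $u\in\{a,b\}^{d+1}$. For each $i\le d+1$, some column takes the value $u_i$ on concept $u$ for every $u$. These $d+1$ columns are shattered by the class, a contradiction. So the columns have Natarajan dimension at most $c^22^d$, and (F1) applies. ∎

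## Appendix B: Proof of Theorem 2

### B.1 Short Lists

**Lemma 8.** *Let $G$ be a partial class of Natarajan dimension at most $d\ge1$ with at most $2^r$ labels at each point, and let $1\le j\le r$. There is an integer $D=O(d\log(2r/j))$ and a rule that assigns to each sequence $R$ of $D$ examples lists $\Lambda_R(x)$ of at most $2^j$ labels, such that the following holds. For every distribution $P$ on a realizable sample $S$, some $R\in S^D$ satisfies $P(y\notin\Lambda_R(x))\le1/6$.*

*Proof.* Let $m=\lceil Cd\log(2r/j)\rceil$ for a large constant $C$, and let $D=m-1$. For a set $U$ of at most $m$ points, let $F_U$ consist of the star-free restrictions of $G$ to $U$.

We first show that every nonempty $F\subseteq F_U$ has a nonempty *fiber* $\{f\in F:f|_Z=\zeta\}$, with $|Z|\le m/6$, that uses at most $2^j$ labels at each point.

Let $q$ be the largest number of labels that $F$ uses at one point. While $q>2^j$, restrict $F$ to the rarest label at such a point. This divides $|F|$ by at least $q$.

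Put $w=j+\log(em/d)$. By (F1), $\log|F|\le dw+2d\log q$. So while $\log|F|\ge2dw$, each step multiplies $\log|F|$ by at most $1-1/(4d)$. Initially $\log|F|\le dw+2dr\le2dw\cdot(2r/j)$, so there are at most $4d\ln(2r/j)+1$ such steps. Each later step lowers $\log|F|$ by more than $j$, so there are at most $2dw/j\le2d\log(2em/d)$ of those. For large $C$, the total is at most $m/6$.

By removing such fibers repeatedly, fix a partition $F_U=F_1\cup F_2\cup\cdots$ that depends only on $U$. Let $Z_i$ be the set of points that defines $F_i$. Every member of a later part differs from every member of $F_i$ somewhere on $Z_i$.

Given $R$ and $x$, let $U$ consist of $x$ and the points of $R$. Find the last part of $F_U$ that contains a function consistent with $R$, and let $\Lambda_R(x)$ be the set of labels that this part uses at $x$. If there is no such part, the list is empty.

Take any $m$ examples from $S$, and suppose their labeling lies in $F_i$. Leave out one example $(x,y)$, and let $R$ be the rest. If $y\notin\Lambda_R(x)$, then a function in a later part is consistent with $R$. Hence $x\in Z_i$ and $x$ does not occur in $R$. So at most $m/6$ of the $m$ choices fail. By exchangeability, $R\sim P^D$ has expected error at most $1/6$. ∎

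### B.2 Judges

Fix $G$ and $j$ as in Lemma 8, with $j$ an integer, and fix a realizable sample $S$. A *test* is a triple $(x,y,y')$ in which $(x,y)\in S$ and $y'\ne y$ is a label that $G$ uses at $x$.

A *judge* consists of lists $\Lambda(x)$ of size at most $2^j$ and a rule $g$ that selects one label from each pair $(x,\{a,b\})$. The judge *prefers $a$ to $b$ at $x$* if $a\in\Lambda(x)$ and, in addition, either $b\notin\Lambda(x)$ or $g$ selects $a$. This relation is asymmetric. The judge *fails* the test $(x,y,y')$ unless it prefers $y$ to $y'$ at $x$.

**Lemma 9.** *There is a decoding rule, independent of $S$, that turns $D+6d$ examples and $6dj$ bits into a judge, such that the following holds. For every distribution $P$ on tests, some judge described using examples from $S$ fails with probability at most $1/3$.*

*Proof.* The first $D$ examples define $\Lambda$ through Lemma 8. Choose them so that $P(y\notin\Lambda(x))\le1/6$.

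Define a partial binary class on the pairs $(x,\{a,b\})$ as follows. A concept $h\in G$ selects $h(x)$ if $h(x)\in\{a,b\}$, and is undefined otherwise. Two distinct pairs at the same point admit at most one star-free pattern. So a shattered set of pairs lies on distinct points, and these points are shattered by $G$. The VC dimension is therefore at most $d$.

Each test gives an example for this class, in which $y$ is selected from $\{y,y'\}$. These examples are jointly realizable. Apply (F2) with $k=6d$ to $P$ conditioned on $y,y'\in\Lambda(x)$. This gives a rule $g$ with conditional error at most $1/6$. Each of its $6d$ training pairs is described by $(x,y)$ and the $j$-bit position of $y'$ in $\Lambda(x)$.

If the conditioning event has probability zero, any $g$ will do, and invalid descriptions decode to a default $g$. In all cases the failure probability is at most $1/6+1/6$. ∎

### B.3 The Scheme

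Since $N\ge2^d$, the least power of two $r\ge1$ with $dr^2\ge\log N$ satisfies $dr\le2\sqrt{d\log N}$. We give a scheme of size $O(dr)$.

**Erasing rare labels.** Start with $G=\mathbb H$. While some example of $S$ is satisfied by at most $2^{-r}|G|$ members of $G$, send the bit $1$ and that example, and restrict $G$ to those members. Then send the bit $0$. The class always realizes $S$, so there are at most $(\log N)/r\le dr$ steps.

Next, at each point, both parties replace by $\star$ every label taken by at most $2^{-r}|G|$ members. The resulting partial class, still called $G$, realizes $S$. It has dimension at most $d$ and at most $2^r$ labels at each point.

If there are no tests, then every sample point has only one remaining label. One bit announces this case, and the scheme stops. Assume from now on that there are tests.

**Channels.** Say that the parties have a *channel of rate $j$* if any string of a known length $b$ can be conveyed by a message of size at most
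$$b/j+8\log j.$$
Plain bits give a channel of rate $1$. For $j=1,2,4,\dots,r/2$ we run a stage that starts with a channel of rate $j$, and either finishes or builds a channel of rate $2j$.

**Stage $j$.** Let $\mathcal J$ be the finite set of judges that Lemma 9 describes using examples from $S$. Each test defines a subset of $\mathcal J$, namely the judges that fail it. One bit tells the reconstructor which of two cases holds for this set system.

*Case 1: its VC dimension is less than $16j$.* By Lemma 9 and the minimax theorem, some distribution on $\mathcal J$ fails each test with probability at most $1/3$. Since $1/3+1/8<1/2$, (F3) gives $16C_0j$ judges such that fewer than half of them fail any given test. Send these judges, using the channel for their bits.

At a point $x$, the reconstructor outputs the remaining label that a strict majority prefers to each other remaining label, if there is one. By asymmetry there is at most one such label. For $(x,y)\in S$ it is $y$. The scheme stops.

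*Case 2: some $16j$ judges are shattered.* Send them, again using the channel for their bits. Every string in $\{0,1\}^{16j}$ is the failure pattern of these judges on some test $(x,y,y')$.

To compute that pattern, the reconstructor needs the example $(x,y)$. It also needs either the position of $y'$ in the union of the $16j$ lists at $x$, or the information that $y'$ lies in none of them. This takes $7j$ bits, because $16j2^j+1\le2^{7j}$.

So $b$ bits can be conveyed by $t=\lceil b/(16j)\rceil$ examples together with $7jt$ bits sent through the old channel. The cost is at most
$$t+7t+8\log j\le\frac b{2j}+8\log(2j).$$
This is a channel of rate $2j$.

**Finishing.** If no stage stops, the parties have a channel of rate $r$. The compressor uses it to send the index of a concept of $\mathbb H$ that realizes $S$, at cost $O(dr)$. The reconstructor outputs this concept, with its stars filled in arbitrarily.

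All lengths above are determined by $N$, $d$ and the announced cases, so the message can be parsed. Stage $j$ sends $O(j)$ judges. Their examples cost $O(dj\log(2r/j))$, and their $O(dj^2)$ bits cost $O(dj)$ through the channel. All stages together cost
$$O\Bigl(dr\sum_{u\ge1}(u+1)2^{-u}\Bigr)=O(dr).\qquad∎$$

## Appendix C: Proofs for Dimension One

### C.1 Proof of Theorem 3

We allow repeated rows. Write $\beta=12c$ and $m_z=s_z+c$, so the claim is $\operatorname{alt}(z)\le m_z^2\beta^{\ell_z}$. We use repeatedly that inserting one labeled entry into a cyclic sequence adds at most two changes.

We induct on the number of rows and, subject to that, on the number of non-star entries. Columns with at most one label have no changes, so we discard them. If no column remains, any order works.

Suppose some label occurs at least once and at most $2m_z$ times in a column $z$. Replace it by $\star$ and apply induction. On restoring the label,
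$$\operatorname{alt}(z)\le(3m_z)^2\beta^{\ell_z-1}+4m_z\le m_z^2\beta^{\ell_z}.$$
So we may assume that every label of every column $z$ occurs more than $2m_z$ times.

**Step 1: splitting the rows.** Choose a column $x$ with the fewest stars, and put $\sigma=m_x$. Then $\sigma\le m_z$ for all $z$. The labels of $x$ divide its non-star rows into parts $C_1,\dots,C_p$, where $2\le p\le c$ and $|C_i|>2\sigma$. Let $V$ be the set of rows in which $x$ has a star, so that $|V|=\sigma-c$.

Say that a column $z$ is *based at $i$* if each of its labels occurs more than $\sigma$ times in $C_i$. Such a column has at most one label on every other part $C_j$, since otherwise $x$ and $z$ would be shattered. In particular, a column has at most one base.

Call $z$ *tame* if it is based at some $i$ and has at most $\sigma$ stars outside $C_i$. It then has exactly one label on each $C_j$ with $j\ne i$. We denote this label by $z[j]$.

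**Claim.** *Let $z,z'$ be tame and based at $i\ne j$, respectively. Every row $h$ that is defined on both columns satisfies $h(z)=z[j]$ or $h(z')=z'[i]$.*

Suppose instead that $a=h(z)$ differs from $u=z[j]$, and that $a'=h(z')$ differs from $u'=z'[i]$. In $C_i$, column $z$ takes each of $a$ and $u$ more than $\sigma$ times, while $z'$ equals $u'$ apart from at most $\sigma$ stars. So $C_i$ realizes the patterns $(a,u')$ and $(u,u')$. In the same way, $C_j$ realizes $(u,a')$. The row $h$ realizes $(a,a')$, so $z,z'$ are shattered. This proves the claim.

**Step 2: a tree on the parts.** For distinct $i,j,k$, say that $i$ *separates* $j$ and $k$ if some tame column based at $i$ has $z[j]\ne z[k]$. Not being separated by $i$ is an equivalence relation on $[p]\setminus\{i\}$.

Since $|C_k|>2\sigma$, any two tame columns based at $i$ and $j$ are both defined on some row of $C_k$. The claim therefore gives
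$$i\text{ separates }j,k\quad\Longrightarrow\quad j\text{ does not separate }i,k.\tag{1}$$

Join two indices by an edge if no index separates them. We show that any $j$ and $k$ are connected, by induction on the number of their separators.

Suppose $i$ separates $j,k$, and let $l$ separate $j,i$. By (1), $l\ne k$, and $i$ does not separate $l,j$. Hence $i$ separates $l,k$. By (1) again, $l$ does not separate $i,k$, and so $l$ separates $j,k$. Thus the separators of $j,i$ form a subset of those of $j,k$, and this subset omits $i$. The same holds for $i,k$. By induction, both $j$ and $k$ are connected to $i$.

Fix a spanning tree $T$ of this graph. If $z$ is tame and based at $i$, then $z[\cdot]$ is constant on each component of $T-i$.

**Step 3: placing the rows of $V$.** Fix $v\in V$. For each tame column $z$ that is defined at $v$, with base $i$, the set
$$T_z=\{i\}\cup\{j\ne i:z[j]=v(z)\}$$
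is a subtree of $T$. Any two of these subtrees meet. This is immediate for equal bases, and it follows from the claim for distinct bases.

By the Helly property of subtrees, they have a common vertex. Assign $v$ to it, or to any vertex if there are no such columns. Let $V_i$ be the set of rows assigned to $i$. Then
$$z\text{ tame and based at }i,\ \ j\ne i\quad\Longrightarrow\quad h(z)\in\{z[j],\star\}\ \text{ for all }h\in C_j\cup V_j.\tag{2}$$

**Step 4: smaller tables.** For each $i$, form a table $M_i$. Its rows are $C_i$, $V_i$, and one new row $r_{ij}$ for each neighbor $j$ of $i$ in $T$. Fewer than $\sigma$ of these rows lie outside $C_i$. Columns based elsewhere are omitted. The remaining columns are of three kinds.

- **(a)** A tame column based at $i$ keeps its entries on $C_i\cup V_i$ and takes the value $z[j]$ on $r_{ij}$.
- **(b)** A column that is based at $i$ but is not tame keeps its entries on $C_i$ and has stars elsewhere.
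- **(c)** A column with no base has some label that occurs at most $\sigma$ times in $C_i$. It keeps its entries on $C_i$, except that this label is replaced by $\star$, and it has stars elsewhere.

Each $M_i$ has Natarajan dimension at most one. Indeed, every star-free pattern that it shows on two columns already occurs in the original table. For a row $r_{ij}$, this holds because two tame columns based at $i$ are both defined on some row of $C_j$.

Each $M_i$ also has fewer rows than the original table, because $p\ge2$ and every part has at least two rows. By induction, it has a cyclic order satisfying the theorem.

**Step 5: splicing.** For each edge $ij$ of $T$ in turn, cut the two current cycles containing $r_{ij}$ and $r_{ji}$ at these rows. Delete the two rows and join the resulting paths into one cycle, preserving orientations.

This yields a cyclic order of the original rows. For each $i$, it arises from the order of $M_i$ by replacing every $r_{ij}$ with a block. That block consists of the rows of $C_k\cup V_k$ for all $k$ in the component of $T-i$ that contains $j$.

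If $z$ is of kind (a), then by (2) and Step 2 this block contains only the label $z[j]$ and stars. So $\operatorname{alt}(z)$ is at most its value in $M_i$. Passing to $M_i$ added neither labels nor stars to $z$, so the bound follows.

For the other columns, let $a_i$ count the changes of the original column $z$ in the cyclic order induced on $C_i$. The full cycle consists of $2(p-1)$ arcs, each taken from one $M_i$. Deleting $V$ removes at most $2|V|$ changes. Of the changes that remain, at most $2(p-1)$ straddle the end of an arc, and the rest are counted by the $a_i$. Therefore
$$\operatorname{alt}(z)\le\sum_ia_i+2\sigma.\tag{3}$$
Write $m=m_z$ and $\ell=\ell_z$, and recall that $\sigma\le m$.

If $z$ is of kind (b), based at $i$, then $a_j=0$ for $j\ne i$. In passing to $M_i$, it lost more than $\sigma$ stars and gained fewer than $\sigma$. By (3),
$$\operatorname{alt}(z)\le(m-1)^2\beta^\ell+2m\le m^2\beta^\ell.$$

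If $z$ is of kind (c), then in each $M_i$ it has at most $\ell-1$ labels and at most $2\sigma$ new stars. Restoring the erased label gives $a_i\le(3m)^2\beta^{\ell-1}+2m$. By (3),
$$\operatorname{alt}(z)\le9cm^2\beta^{\ell-1}+2(c+1)m\le12c\,m^2\beta^{\ell-1}=m^2\beta^\ell.\qquad∎$$

### C.2 Proof of Corollary 4

Consider a rooted spanning tree on a finite total class $G$. A point *crosses* an edge if the two endpoints label it differently. Let $G_x$ consist of the root and the child endpoints of all edges that $x$ crosses.

Every nonempty sample realized by $G$ is realized by $G_x$ for one of its points $x$. To see this, take a consistent concept closest to the root. Either it is the root, or its parent errs at some sample point $x$, and then the concept lies in $G_x$.

Cut the cycle given by Theorem 3 into a path, and apply this observation. We obtain subclasses $\mathbb H_x$ of size at most $c^2(12c)^c+1$.

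Now fix $G=\mathbb H_x$ and let $N=|G|$. If $N<c$, put $\mathbb H_{x,x'}=G$. Otherwise we construct a tree on $G$ in which each point crosses at most $9c^2\log^2N$ edges. Since $\log N=O(c\log c)$, a second use of the observation then proves the corollary.

Give weight one to each of the $n$ distinct columns of $G$. By Lemma 7,
$$\log n\le2c^2\log(Nc^2)\le6c^2\log N.$$
While $j\ge2$ concepts remain, choose two of them that differ on the smallest fraction $\delta_j>0$ of the total weight. Make one the parent of the other, and remove the child. Then double the weight of every column on which the two differ.

To bound $\delta_j$, draw $m=\lceil2\ln j/\delta_j\rceil$ columns independently according to the weights before the doubling. They fail to distinguish all $j$ concepts with probability at most $\binom j2e^{-\delta_jm}<1$. So (F1) gives $j\le mc^2$, and hence $\delta_j\le4c^2(\ln j)/j$.

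The final total weight is $n\prod_j(1+\delta_j)\le n\exp(4c^2\ln^2N)$. A column that crosses $q$ edges has final weight $2^q$. Therefore
$$q\le\log n+3c^2\log^2N\le9c^2\log^2N.\qquad∎$$

### C.3 Proof of Theorem 1

Suppose first that $\mathcal X$ is finite. The empty sample needs no message. For any other sample, send the two examples given by Corollary 4, and then apply Theorem 2 to $\mathbb H_{x,x'}$. If this subclass has dimension zero, it is a single concept and nothing more is sent. The total size is at most some $k=O(\sqrt{\log c})$ that does not depend on $\mathcal X$.

For infinite $\mathcal X$ we use compactness, as in Ben-David and Litman (1998). Reconstruction maps are functions from pairs (message, point) to $[c]$, so they form a compact product space.

A realizable sample has finitely many messages of size at most $k$. Hence the maps that succeed on it form a closed set. Any finite number of samples lie in a finite subdomain, so these closed sets have the finite intersection property. A map in their intersection is the required scheme. ∎

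## Appendix D: Proofs for Higher Dimensions

**Lemma 10 (Rounding a Class).** *Let $G\subseteq[c]^{\mathcal X}$ have Natarajan dimension at most $d\ge1$ and finite size $N\ge N_0:=(100dc^2)^{16d}$. There is a map $\pi:G\to G$ with $|\pi(G)|\le\sqrt N$ such that, for every $x$, the set*
$$E_x=\{h\in G:\pi(h)(x)\ne h(x)\}$$
*has size at most $N^{1-1/(16d)}$.*

*Proof.* Put $a=N^{1/(16d)}\ge100dc^2$, and let $h$ be uniform on $G$. Starting from $Y=\emptyset$, add a point $x$ to $Y$ as long as the conditional entropy of $h(x)$ given $h|_Y$ exceeds $1/(6a)$.

The entropy of $h|_Y$ is at most $\log N$, so the process stops with $|Y|\le96da\log a$. Thus $|Y|c^2\le a^3$. By (F1), the restrictions to $Y$ divide $G$ into at most $a^{3d}\le N^{1/4}$ cells.

Cut each cell into as few pieces as possible of size at most $s=\lceil N^{3/4}\rceil$. There are at most $2N^{1/4}\le\sqrt N$ pieces. For each piece, independently choose a uniform member of the cell that contains it, and let $\pi$ send the whole piece to this member.

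Two independent draws from a distribution $(p_i)$ differ with probability $\sum_ip_i(1-p_i)$, which is at most its entropy. Hence $\mathbb E|E_x|\le N/(6a)$ for every $x$. Moreover, $|E_x|$ is a sum of independent variables in $[0,s]$, one for each piece. The Chernoff bound gives
$$\Pr\bigl[|E_x|\ge N/a\bigr]\le2^{-N/(as)}\le2^{-a^{4d-1}/2}\le2^{-a^{d+2}/2}.$$
By Lemma 7, the logarithm of the number of distinct columns is at most $18dc^22^d\log a<a^{d+2}/2$. A union bound finishes the proof. ∎

**Proof of Theorem 5.** Both parties maintain a subclass $G$, initially $\mathbb H$. The compressor also maintains a concept $h\in G$ that realizes $S$. While $|G|\ge N_0$, they use an agreed map $\pi$ from Lemma 10.

- If $\pi(h)$ realizes $S$, the compressor sends the bit $0$. Then $G$ becomes $\pi(G)$ and $h$ becomes $\pi(h)$.
- Otherwise the compressor sends the bit $1$ and an example $(x,y)$ on which $\pi(h)$ errs. Then $h\in E_x$, and $G$ becomes $E_x$.

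Each round multiplies $\log|G|$ by at most $1-1/(16d)$. Also, $\log|\mathbb H|/\log N_0\le\log n$. This is immediate if $|\mathbb H|\le n$, and it follows from (F1) if $|\mathcal X|\le n$. So there are $O(d\log\log n)$ rounds.

Finally, Theorem 2 handles the remaining class at cost $O(\sqrt{d\log N_0})=O(d\sqrt{\log(dc)})$. ∎

**Proof of Theorem 6.** We use Theorem 3 of Pabbaraju (2026). For infinitely many $t$, there is a graph on a vertex set $V$ of size $2^{\Theta(t^2)}$, with chromatic number $\chi=2^{\Omega(t^2)}$, whose edges can be partitioned into $n_0=2^{O(t)}$ complete bipartite graphs $(L_i,R_i)$. Take $t$ large, with $t\ge\log d$.

Following AHHM, put $h_v(i)=0$ if $v\in L_i$ and $h_v(i)=1$ if $v\in R_i$. Following Pabbaraju (2024), give $h_v$ a private label at all other points. There are $c=|V|+2$ labels.

A private label cannot take part in shattering two points. Also, the patterns $00$ and $11$ cannot both occur on two points, since some edge would then be covered twice. So this class has dimension at most one.

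Take $d$ disjoint copies of the domain, and allow an independent choice of concept on each. The product has $|V|^d\le c^d$ concepts and $dn_0=2^{O(t)}$ points. Its dimension is at most $d$, because a shattered set meets each copy at most once.

The fractional chromatic number satisfies $\chi_f\ge\chi/(1+\ln|V|)=2^{\Omega(t^2)}$ (Lovász, 1975). By linear programming duality, some distribution $\mu$ on $V$ gives every independent set mass at most $1/\chi_f$. Draw $(v_1,\dots,v_d)\sim\mu^d$, and let $S$ consist of all examples of the corresponding concept that have label $0$ or $1$.

Adjacent vertices give opposite binary labels to some point. So, on each copy, a fixed function is correct only for an independent set of vertices. It is therefore correct on $S$ with probability at most $\chi_f^{-d}$.

These samples admit at most $(2dn_0+3)^k$ messages of size at most $k$ in total. A scheme of size $k$ must therefore satisfy $(2dn_0+3)^k\ge\chi_f^d$. This gives $k=\Omega(dt)=\Omega(d\sqrt{\log c})$. ∎

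## References

- R. Agarwala and D. Fernández-Baca. A polynomial-time algorithm for the perfect phylogeny problem when the number of character states is fixed. *SIAM J. Comput.*, 1994.
- N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- I. Attias, S. Hanneke and A. Ramaswami. Sample compression scheme reductions. arXiv:2410.13012, 2024.
- S. Ben-David, N. Cesa-Bianchi, D. Haussler and P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 1995.
- S. Ben-David and A. Litman. Combinatorial variability of Vapnik–Chervonenkis classes with applications to sample compression schemes. *Discrete Appl. Math.*, 1998.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
- P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.
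- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? arXiv:2406.11667, 2024.
- T. Doliwa, G. Fan, H. Simon and S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *JMLR*, 2014.
- S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.*, 1994.
- D. Haussler and P. Long. A generalization of Sauer's lemma. *J. Combin. Theory A*, 1995.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 1975.
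- S. Moran, A. Shpilka, A. Wigderson and A. Yehudayoff. Compressing and teaching for low VC-dimension. *FOCS*, 2015.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.
- C. Pabbaraju. Multiclass learnability does not imply sample compression. *ALT*, 2024. arXiv:2308.06424.
- C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.
- E. Welzl. Partition trees for triangle counting and other range searching problems. *SoCG*, 1988.
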